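\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.0in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sos}{\trianglelefteq}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{definition}{Definition}[section]

\title{Time--Accuracy Tradeoffs in the Joint Estimation\\ of Eigen-Scaled Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the eigen-scaling random dot product graph of Draves and Sussman, $m$ networks on $n$ vertices share $d$ latent dimensions but weight them differently. The omnibus embedding pools such networks at the price of a bias. We ask how much pooling can achieve when the weights are arbitrary and $d$ may be as large as $n$. Assume that the normalized latent directions are well conditioned and that the edge probabilities are at most $p$, where $np\ge\log^3(nm)$. For every $k\le\min(m,np)$, we show that a semidefinite relaxation of least squares of size $(nm)^{O(k)}$ estimates all $m$ probability matrices with total squared error $O(dnp\sqrt{m\log n/k}+dmp)$. No eigengap, identifiability condition or minimum signal strength is needed. If $m\le np$, the choice $k=m$ gives total error $O(dnp)$, the rate for a single network. If the weights are suitably separated, $k=1$ already gives $O(d(n+m)p)$. Conversely, for $d\ge2$, every polynomial estimator of degree $k\le m$ has worst-case error $\Omega(dnp\sqrt{m/k})$, and every estimator has worst-case error $\Omega(dnp)$, provided these rates lie below the trivial error by a polylogarithmic factor. The upper bounds extend to jointly diagonalizable matrices observed in Gaussian noise.
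\end{abstract}

\section{Introduction}

A multiplex network consists of several graphs, or layers, on one vertex set. The reason to embed the layers jointly is that each should benefit from the others. When $m$ layers have the same distribution, averaging them divides the squared error by $m$. When they differ, the average is biased. The basic question for joint embedding is how much of the factor $m$ survives.

Draves and Sussman (2020) studied this question in the eigen-scaling random dot product graph (ESRDPG), in which each layer rescales the coordinates of a common set of latent positions. Closely related models are due to Wang et al.\ (2021) and Nielsen and Witten (2018). Draves and Sussman proved that the omnibus embedding of Levin et al.\ (2017) pays for its pooling with a bias that persists as the graphs grow. Their analysis concerns one procedure in a fixed dimension $d$. It leaves open what the model itself permits, and what can be computed when the dimension and the number of layers are large.

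Much subsequent theory estimates the subspace shared by the layers and then fits an unrestricted $d\times d$ matrix in each layer (Arroyo et al., 2021; Jones and Rubin-Delanchy, 2020; Lei and Lin, 2023). Agterberg (2026) gives statistically and computationally optimal procedures for that subspace. For two communities, Lei, Zhang and Zhu (2024) give evidence that efficient algorithms gain only a factor $\sqrt m$ from $m$ layers. Subspace methods, however, leave about $md^2$ parameters to be fitted, and Tucker decompositions (Zhang and Xia, 2018) leave about $d^2\min(m,d)$. The ESRDPG has only $d(n+m)$. When $d=n$, the shared subspace carries no information at all.

To use the remaining structure one must diagonalize noisy matrices jointly (Carroll and Chang, 1970; Cardoso and Souloumiac, 1996), which is a tensor decomposition problem. The strongest guarantees for such problems require the components to be orthogonal, or at least distinguishable, in every mode (Ma, Shi and Steurer, 2016; Potechin and Steurer, 2017; Auddy and Yuan, 2023). That requirement fails for similar layers, which are the layers one most wants to pool. The randomized algorithm of He and Kressner (2024) needs no gap, but its error bound is a multiple of the total noise. Bounds of nuclear-norm type (Barak and Moitra, 2016) need no gap either, but they grow with the signal.

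In this work we give guarantees for every dimension $d\le n$ and all diagonal weights. We assume that the normalized latent directions are well conditioned and that $np\ge\log^3(nm)$, where $p$ bounds the edge probabilities. For this summary, suppose also that $m\le np$. Separate embeddings have total squared error $O(mdnp)$. We prove that the level-$k$ sum-of-squares relaxation of least squares reduces this to $O(dnp\sqrt{m\log n/k})$ for $k\le m$, and to $O(dnp)$ at $k=m$. The first level, which has polynomial size, reaches $O(dnp)$ when the weights are separated. We also prove a lower bound of order $dnp\sqrt{m/k}$ for polynomial estimators of degree $k$, and of order $dnp$ for all estimators, when $d\ge2$ and these rates are not within logarithms of the trivial error. To our knowledge, no efficient estimator was previously known to attain these upper bounds in all dimensions.

The main new idea is an identity for the residual of a fitted component. Without eigengaps, a fitted component can be far from every true component even when the fitted model is accurate. We show that the residual is nevertheless a rank-one matrix no larger than itself, plus a controlled combination of elements of $n$ fixed subspaces. The identity is polynomial, so the relaxation can use it. It reduces the problem in dimension $d$ to bounding the correlation of the noise with a single rank-one tensor. For that last step we adapt known ideas: the certificate of Hopkins, Shi and Steurer (2015) and its symmetrized lifts (Raghavendra, Rao and Schramm, 2017; Bhattiprolu, Guruswami and Lee, 2017; Wein, El Alaoui and Moore, 2019; Hastings, 2020). See Schmidhuber and Hastings (2026) for recent sharp results on such lifts. Our lower bound uses the low-degree likelihood ratio (Kunisky, Wein and Bandeira, 2019).

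Section~\ref{sec:background} introduces the model and the estimator. Section~\ref{sec:results} states the upper and lower bounds and compares them. Section~\ref{sec:consequences} applies them to latent positions and to Gaussian joint diagonalization, and Section~\ref{sec:discussion} describes what remains open. All proofs are in the appendices.

\section{Background \& the Estimator}\label{sec:background}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. For a tuple $M=(M_1,\dots,M_m)$ of matrices, $\|M\|^2=\sum_g\|M_g\|^2$, and $M^\circ$ is the tuple with its diagonals set to zero. The letters $C,c$ denote positive absolute constants, and $n\ge4$. An event holds with high probability (w.h.p.) if it fails with probability at most $C(nm)^{-2}$.

\subsection{Eigen-Scaled Networks}

We observe symmetric, hollow adjacency matrices $A_1,\dots,A_m\in\{0,1\}^{n\times n}$. The entries $A_{g,ij}$, $i<j$, are independent Bernoulli variables with means $P_{g,ij}$. Each $P_g$ is symmetric with all entries in $[0,p]$, where $p\le1$. The goal is to estimate the tuple $P$.

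\begin{definition}\label{def:class}
Let $1\le d\le n$ and $\kappa\ge1$. The \textit{eigen-scaled class} $\cE(d,\kappa)$ consists of the tuples
\[
P_g=\sum_{a=1}^d y_{ag}\,x_ax_a^T,\qquad g\in[m],
\]
where the \textit{directions} $x_a\in\R^n$ are unit vectors whose Gram matrix has all eigenvalues in $[\kappa^{-1},\kappa]$, and the \textit{profiles} $y_a=(y_{ag})_g\in\R^m$ are arbitrary. We write $\cE(d,\kappa,p)$ for the members with all entries in $[0,p]$.
\end{definition}

Thus $\cE(n,1)$ is the set of all commuting tuples of symmetric matrices. In the ESRDPG, $P_g=X\mathbf C^{(g)}X^T$, where the $\mathbf C^{(g)}$ are diagonal and the rows of $X$ are i.i.d.\ from a distribution $F$ whose second moment matrix $\Delta$ is diagonal and invertible. The directions are then the normalized columns of $X$. These are only approximately orthogonal, which is why we allow $\kappa>1$.

\begin{Remark}[Identifiability]
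Profiles may vanish, have either sign, or be proportional. For identical layers they are all proportional, and the directions are in general not identifiable. The parameter $\kappa$ concerns only the angles between directions. It does not restrict ratios of eigenvalues.
\end{Remark}

The next condition is used only to improve the general bound.

\begin{definition}\label{def:sep}
The profiles are \textit{$\delta$-separated} if $|y_a|\ge\delta$ for all $a$, and $[d]$ can be partitioned into groups whose squared sizes sum to at most $n$, in such a way that $|y_a-ty_b|\ge\delta$ for all $t\in\R$ whenever $a$ and $b$ lie in different groups.
\end{definition}

Singleton groups always meet the size requirement. If $d^2\le n$, one group suffices, and the condition is simply $\min_a|y_a|\ge\delta$.

\subsection{Relaxed Least Squares}

Introduce variables $U=[u_1\cdots u_d]$ and $V=[v_1\cdots v_d]$ in $\R^{n\times d}$, $B\in\R^{n\times n}$ and $z_1,\dots,z_d\in\R^m$. Put $\Theta_g=\sum_az_{ag}u_au_a^T$ and consider the constraints
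\begin{equation}\label{eq:constraints}
\begin{gathered}
|u_a|^2=1,\qquad U^TV=I_d,\qquad VU^T=UV^T,\qquad VV^T+BB^T=\kappa I_n,\\
|z_a|^2\le\kappa mn^2,\qquad \Theta_{g,ii}^2\le p^2 .
\end{gathered}
\end{equation}
Every $P^*\in\cE(d,\kappa,p)$ equals $\Theta$ at a solution. Indeed, take $u_a=x_a$, $z_a=y_a$ and $V=U(U^TU)^{-1}$. Then $\|V\|_{\rm op}^2\le\kappa$ and $|y_a|^2=\sum_g|P_g^*v_a|^2\le\kappa mn^2$.

A \textit{pseudo-expectation} of degree $\ell$ is a linear functional $\pE$ on polynomials of degree at most $\ell$ with $\pE1=1$ and $\pE q^2\ge0$. It satisfies a constraint $h=0$ if $\pE[hq]=0$, and a constraint $h\ge0$ if $\pE[hq^2]\ge0$. In each case $q$ ranges over all polynomials for which the expression has degree at most $\ell$. See Lasserre (2001) and Barak and Steurer (2014).

\begin{definition}\label{def:estimator}
Let $k\ge1$ be an integer. Let $\pE$ minimize $\pE\|A-\Theta^\circ\|^2$ over pseudo-expectations of degree $4k+8$ that satisfy \eqref{eq:constraints}. The \textit{level-$k$ estimator} is $\hat P^{[k]}=\pE\,\Theta$.
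\end{definition}

This is a semidefinite program of size $(nm)^{O(k)}$ with a compact feasible set. Its inputs are the data and $(d,\kappa,p)$. As is customary, we treat it as solved exactly. An error $\varepsilon$ in the objective adds $C\varepsilon$ to the bounds below.

\section{Theoretical Results}\label{sec:results}

\subsection{Main Results}

Define
\[
\psi(t)=\min\big\{t,\sqrt{t\log n}\big\},\qquad t\ge1 .
\]
Our first result is an oracle inequality. It does not assume that the model is correct.

\begin{theorem}\label{thm:upper}
Suppose that $np\ge\log^3(nm)$ and $1\le k\le\min(m,np)$. For all $d\le n$, $\kappa\ge1$ and every $P$ with entries in $[0,p]$,
\[
\E\|\hat P^{[k]}-P\|^2\le C\inf_{P^*\in\cE(d,\kappa,p)}\|P-P^*\|^2+C\kappa^3\,dp\,\big(n\,\psi(m/k)+m\big).
\]
In particular, if $P\in\cE(d,\kappa,p)$ and $m\le np$, then $\E\|\hat P^{[m]}-P\|^2\le C\kappa^3dnp$.
\end{theorem}
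\begin{proof}
See Appendix~\ref{app:layout}, which draws on Appendices~\ref{app:identity} and~\ref{app:noise}.
\end{proof}

For fixed $m$, the last bound is attained by a program of polynomial size, and its constant does not depend on $m$. When $m$ grows, the first level loses a factor $\psi(m)$ in the worst case. The next theorem shows that the same estimator avoids this loss when the profiles are separated. It does not need to know the groups or $\delta$.

\begin{theorem}\label{thm:separated}
Suppose that $np\ge\log^3(nm)$ and that $P$ has entries in $[0,p]$. Let $P^*\in\cE(d,\kappa,p)$ have $\delta$-separated profiles with
\[
\delta^2\ge C_0\,\kappa^9\,p\,\big(n\,\psi(m)+m\big),
\]
where $C_0$ is a sufficiently large absolute constant. Then w.h.p.
\[
\|\hat P^{[1]}-P\|^2\le C\|P-P^*\|^2+C\kappa^5\,d(n+m)p .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:layout}.
\end{proof}

The second term is of the order of the number of parameters times $p$. For bounded $\kappa$ and $m\le n^2$, the hypothesis allows a typical weight $y_{ag}$ of order $\sqrt{np}\,(\log n/m)^{1/4}$. When $m\gg\log n$, this is far below the noise level $\sqrt{np}$ of a single layer.

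We turn to lower bounds. An estimator has degree $D$ if each of its entries is a polynomial of degree at most $D$ in the edge indicators.

\begin{theorem}\label{thm:lower}
Let $2\le d\le n$ and $D\ge1$. Every estimator $\hat P$ of degree $D$ satisfies
\[
\sup_{P\in\cE(d,1,p)}\E\|\hat P-P\|^2\ge c\,\min\left\{dnp\sqrt{\frac{m}{\min(D,m)}},\ \frac{mn^2p^2}{\log^3(nm)}\right\}.
\]
In particular, every estimator whatsoever has worst-case risk at least $c\min\{dnp,\ mn^2p^2/\log^3(nm)\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Some cap is unavoidable, because the zero estimator has error at most $mn^2p^2$.

\subsection{Theoretical Ramifications}

Table~\ref{tab:rates} collects the bounds. In its regime the minimax risk has order $dnp$. So $m$ eigen-scaled networks can be estimated with the same order of total error as one network, uniformly over the weights. At this scale the model forces no bias-variance tradeoff. What remains is a tradeoff with computation, where the bound for level $k$ and the bound against degree $k$ differ by a factor $O(\sqrt{\log n})$.

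\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
Method & Total squared error\\
\hline
Separate rank-$d$ embeddings & $O(mdnp)$\\
Level $k\le m$ & $O\big(dnp\sqrt{m\log n/k}\big)$\\
Level $m$ & $O(dnp)$\\
Level $1$, separated profiles (w.h.p.) & $O(dnp)$\\
\hline
Any estimator of degree $k\le m$ & $\Omega\big(dnp\sqrt{m/k}\big)$\\
Any estimator & $\Omega(dnp)$\\
\hline
\end{tabular}
\caption{Worst-case rates for bounded $\kappa$, when $\max\{m,\log^3(nm)\}\le np$ and $2\le d\le np\sqrt m/\log^3(nm)$.}
\label{tab:rates}
\end{table}

Relaxations and polynomials are different models of computation. Theorem~\ref{thm:lower} is unconditional as a statement about polynomials. As a statement about running time it is only evidence, in the usual sense of low-degree bounds.

\begin{ex}
Let $d=m=n$ and $p=1$, with $\kappa$ bounded. The raw adjacency matrices have error of order $n^3$ in the worst case. Separate embeddings, subspace projections and Tucker projections of rank $d$ all return the data unchanged. The first level has error $O(n^{5/2}\sqrt{\log n})$ for all weights, and $O(n^2)$ for separated weights. No estimator of degree $D\le n$ has worst-case error below $cn^{5/2}/\sqrt D$.\qed
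\end{ex}

The advantage of the first level over subspace methods lies in large dimensions. Counting parameters suggests that it begins at $d\min(d,m)\gg n\sqrt m$ in general, and at $d\min(d,m)\gg n$ under separation.

\section{Statistical Consequences}\label{sec:consequences}

\subsection{Latent Position Estimation}

We first confirm that the theorems cover the ESRDPG. Let $\hat X_g\in\R^{n\times d}$ be the spectral embedding of $\hat P^{[1]}_g$, so that $\hat X_g\hat X_g^T$ is its nearest positive semidefinite matrix of rank at most $d$.

\begin{Corollary}\label{cor:esrdpg}
Let the networks follow the ESRDPG, with $x^T\mathbf C^{(g)}x'\le p$ for all $x,x'$ in the support of $F$.
\begin{enumerate}
\item[(i)] If $x^T\Delta^{-1}x\le cn/\log(nm)$ on the support of $F$, then w.h.p.\ $P\in\cE(d,3,p)$. On this event Theorems~\ref{thm:upper} and~\ref{thm:separated} can be applied conditionally on $X$, with $\kappa=3$ and $P^*=P$. Here $F$ and $d$ may depend on $n$.
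\item[(ii)] Suppose that $F$ is fixed, that all diagonal weights are at least $c_0>0$, and that $\log^3(nm)\le n$. Take $\kappa=3$ and $p=1$. Then, for large $n$, w.h.p.
\[
\frac1{nm}\sum_{g=1}^m\ \min_{O^TO=I_d}\big\|\hat X_gO-X\sqrt{\mathbf C^{(g)}}\big\|^2\le C_{F,c_0}\Big(\frac1{nm}+\frac1{n^2}\Big).
\]
\end{enumerate}
\end{Corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Part (ii) is included for comparison with Draves and Sussman (2020). In their setting separate embeddings have mean squared error of order $1/n$, while the squared bias of the omnibus embedding is in general of constant order.

\subsection{Weighted Networks and Joint Diagonalization}

For Gaussian weights the signal need not be bounded. Let $A_g=P_g+W_g$, where the $P_g$ are arbitrary symmetric matrices and the $W_g$ are symmetric with independent standard normal entries on and above the diagonal. In Definition~\ref{def:estimator}, minimize $\pE\|A-\Theta\|^2$, drop the constraint on $\Theta_{g,ii}$, and replace $\kappa mn^2$ by any number $M>0$.

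\begin{Corollary}\label{cor:gauss}
For this model and estimator, Theorems~\ref{thm:upper} and~\ref{thm:separated} hold with $p=1$ and no restriction on the entries of $P$. The comparator $P^*$ ranges over the members of $\cE(d,\kappa)$ with $\max_a|y_a|^2\le M$. The bounds do not depend on $M$.
\end{Corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

For instance, for large $n$, any $m\le n$ commuting symmetric matrices can be estimated at level $m$ with total error $O(n^2)$, whatever their joint spectrum. This is the order of the noise in just one of them.

\section{Discussion}\label{sec:discussion}

We have shown that eigen-scaled networks with well-conditioned directions can be pooled in every dimension and without eigengaps. In the regime of Table~\ref{tab:rates}, a program of polynomial size improves the error bound of separate embeddings by a factor of order at least $\sqrt{m/\log n}$. The full factor $m$ is recovered under separation, or at level $m$.

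Several limitations remain. We have not removed the factor $\sqrt{\log n}$, nor optimized the powers of $\kappa$. Removing $\kappa$ entirely would cover limits of overcomplete decompositions, and would seem to require a different idea. Our density assumption excludes layers of bounded degree. The programs are also far too large for routine use, so a spectral algorithm with the same guarantees would be valuable.

Finally, our bounds concern total squared error. The tests of Draves and Sussman (2020) rest on central limit theorems for individual vertices, and we have no such theory for $\hat P^{[k]}$. Non-diagonal weights are covered only through the approximation term of Theorem~\ref{thm:upper}, since our identity uses the rank-one form of each component.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.
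\item Arroyo, J., Athreya, A., Cape, J., Chen, G., Priebe, C. E. and Vogelstein, J. T. (2021). Inference for multiple heterogeneous networks with a common invariant subspace. \textit{J. Mach. Learn. Res.} 22.
\item Auddy, A. and Yuan, M. (2023). Perturbation bounds for (nearly) orthogonally decomposable tensors with statistical applications. \textit{Inf. Inference} 12.
\item Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. \textit{Invent. Math.} 234.
\item Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \textit{COLT}.
\item Barak, B. and Steurer, D. (2014). Sum-of-squares proofs and the quest toward optimal algorithms. \textit{Proc. ICM}.
\item Bhattiprolu, V., Guruswami, V. and Lee, E. (2017). Sum-of-squares certificates for maxima of random tensors on the sphere. \textit{APPROX/RANDOM}.
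\item Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. \textit{Math. Ann.} 319.
\item Cardoso, J.-F. and Souloumiac, A. (1996). Jacobi angles for simultaneous diagonalization. \textit{SIAM J. Matrix Anal. Appl.} 17.
\item Carroll, J. D. and Chang, J.-J. (1970). Analysis of individual differences in multidimensional scaling via an N-way generalization of ``Eckart--Young'' decomposition. \textit{Psychometrika} 35.
\item Draves, B. and Sussman, D. L. (2020). Bias-variance tradeoffs in joint spectral embeddings. arXiv:2005.02511.
\item Hastings, M. B. (2020). Classical and quantum algorithms for tensor principal component analysis. \textit{Quantum} 4.
\item He, H. and Kressner, D. (2024). Randomized joint diagonalization of symmetric matrices. \textit{SIAM J. Matrix Anal. Appl.} 45.
\item Hopkins, S. B., Shi, J. and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. \textit{COLT}.
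\item Jones, A. and Rubin-Delanchy, P. (2020). The multilayer random dot product graph. arXiv:2007.10455.
\item Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\item Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. \textit{SIAM J. Optim.} 11.
\item Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. \textit{J. Amer. Statist. Assoc.} 118.
\item Lei, J., Zhang, A. R. and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. \textit{Ann. Statist.} 52.
\item Levin, K., Athreya, A., Tang, M., Lyzinski, V., Park, Y. and Priebe, C. E. (2017). A central limit theorem for an omnibus embedding of multiple random graphs and implications for multiscale network inference. arXiv:1705.09355.
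\item Ma, T., Shi, J. and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. \textit{FOCS}.
\item Nielsen, A. M. and Witten, D. (2018). The multiple random dot product graph model. arXiv:1811.12172.
\item Potechin, A. and Steurer, D. (2017). Exact tensor completion with sum-of-squares. \textit{COLT}.
\item Raghavendra, P., Rao, S. and Schramm, T. (2017). Strongly refuting random CSPs below the spectral threshold. \textit{STOC}.
\item Schmidhuber, A. and Hastings, M. B. (2026). The Kikuchi hierarchy is sharp for $k$XOR. arXiv:2607.29672.
\item Talagrand, M. (1996). A new look at independence. \textit{Ann. Probab.} 24.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \textit{Found. Comput. Math.} 12.
\item Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. \textit{ICML}.
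\item Wang, S., Arroyo, J., Vogelstein, J. T. and Priebe, C. E. (2021). Joint embedding of graphs. \textit{IEEE Trans. Pattern Anal. Mach. Intell.} 43.
\item Wein, A. S., El Alaoui, A. and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. \textit{FOCS}.
\item Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. \textit{IEEE Trans. Inform. Theory} 64.
\end{list}}

\appendix

\section{Analysis Layout}\label{app:layout}

Fix $P^*\in\cE(d,\kappa,p)$ with directions $x_a$ and profiles $y_a$. Let $\Pi^*$ be the orthogonal projection onto the span of the directions. Let $x_{d+1},\dots,x_n$ be an orthonormal basis of the orthogonal complement of this span, and set $y_i=0$ for $i>d$. The dual basis $h_1,\dots,h_n$ satisfies
\begin{equation}\label{eq:dual}
h_i^Tx_j=\mathbf 1_{\{i=j\}},\qquad \sum_ix_ih_i^T=I,\qquad \sum_ix_ix_i^T\preceq\kappa I,\qquad\sum_ih_ih_i^T\preceq\kappa I .
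\end{equation}
Define deterministic subspaces of $\R^{n\times m}$ by
\[
\mathcal L=\operatorname{span}\{x_ay_a^T:a\le d\},\qquad \mathcal T_i=\mathcal L+\{wy_i^T:w\in\R^n\},\quad i\in[n].
\]
They have dimensions at most $d$ and $2n$. In the setting of Theorem~\ref{thm:separated}, write $i\sim j$ if $i,j\le d$ lie in the same group, and let $\mathcal M=\operatorname{span}\{x_ix_j^T:i\sim j\}$. Then $\dim\mathcal M\le n$.

For a tuple $W$ of symmetric matrices, $N\in\R^{n\times m}$ and $u\in\R^n$, put
\[
\cW(N)=\sum_gW_gNe_g\in\R^n,\qquad f(u)=\sum_g(u^TW_gu)^2 .
\]
We measure $W$ by four nonnegative quantities.
\begin{itemize}
\item $\mu$ is the maximum of $|\cW(N)|$ over $N\in\bigcup_i\mathcal T_i$ with $\|N\|\le1$.
\item $\eta^2$ is the maximum of $\sum_g\langle W_g,M\rangle^2$ over $M\in\mathcal M$ with $\|M\|\le1$.
\item $\nu_k^2$ is the supremum of $\pE f(u)$ over pseudo-expectations of degree $4k$ that satisfy $|u|^2=1$.
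\item $\bar\nu^2$ is the least $t$ for which $t|w|^2|w'|^2-\sum_g(w^TW_gw')^2$ is a sum of squares in $(w,w')$.
\end{itemize}
Each is a seminorm in $W$. The first three are suprema of seminorms. For $\bar\nu$, use that $(1+t)q_1^2+(1+1/t)q_2^2-(q_1+q_2)^2$ is a square for $t>0$. By the Cauchy--Schwarz inequality, whose two sides differ by a sum of squares, each is at most $\|W\|$.

Let $E=\Theta-P^*$, a tuple of polynomial matrices. The first two lemmas are deterministic. In all three, $W=A-P^\circ$.

\begin{Lemma}\label{lem:basic}
The minimizer in Definition~\ref{def:estimator} satisfies
\[
\pE\|E\|^2\le C\Big(\|P-P^*\|^2+\kappa\sum_{a=1}^d\pE f(u_a)+\kappa^3d\mu^2+dmp^2\Big).
\]
\end{Lemma}

\begin{Lemma}\label{lem:local}
If the profiles are $\delta$-separated, then
\[
\sum_{a=1}^d\pE f(u_a)\le2\kappa^4d\eta^2+288\,\kappa^8\,\frac{\bar\nu^2}{\delta^2}\,\pE\|E\|^2 .
\]
\end{Lemma}

\begin{Lemma}\label{lem:noise}
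If $np\ge\log^3(nm)$ and $1\le k\le\min(m,np)$, then
\[
\E\mu^2\le Cnp,\quad\E\eta^2\le C(n+m)p,\quad\E\nu_k^2\le Cp\big(n\psi(m/k)+m\big),\quad\E\bar\nu^2\le Cp\big(n\psi(m)+m\big).
\]
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $(\pE q)^2\le\pE q^2$, we have $\|\hat P^{[k]}-P^*\|^2\le\pE\|E\|^2$. Restricting $\pE$ to polynomials in $u_a$ gives $\pE f(u_a)\le\nu_k^2$. Take expectations in Lemma~\ref{lem:basic}, apply Lemma~\ref{lem:noise} and the triangle inequality, and optimize over $P^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separated}]
Each of $\mu,\eta,\bar\nu$ is a convex $\sqrt2$-Lipschitz function of the independent edge indicators. By the convex concentration inequality of Talagrand (1996), it exceeds its mean by $t$ with probability at most $Ce^{-ct^2}$. As $\log(nm)\le np$, the bounds of Lemma~\ref{lem:noise} therefore hold w.h.p.\ without the expectations. Substitute Lemma~\ref{lem:local} into Lemma~\ref{lem:basic}. The coefficient of $\pE\|E\|^2$ on the right is $C\kappa^9\bar\nu^2/\delta^2$, which is at most $1/2$ when $C_0$ is large. Rearranging and using $\|\hat P^{[1]}-P^*\|^2\le\pE\|E\|^2$ finishes the proof.
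\end{proof}

\section{The Residual Identity}\label{app:identity}

Write $q_1\equiv q_2$ if $q_2-q_1$ is a sum of polynomial multiples of the equality constraints. Write $q_1\sos q_2$ if, up to such a sum, $q_2-q_1$ is a sum of squares and of squares multiplied by inequality constraints. All terms that occur below have degree at most $12$, so $q_1\sos q_2$ implies $\pE q_1\le\pE q_2$.

We use four standard rules. First, $2q_1q_2\sos tq_1^2+q_2^2/t$ for $t>0$. Second, the Cauchy--Schwarz inequality holds for $\sos$. Third, a relation may be multiplied by a sum of squares. Fourth, a quadratic form that is nonnegative on a fixed subspace becomes a sum of squares when evaluated at a polynomial vector with values in that subspace.

Let $\Pi=VU^T$. The constraints give
\[
\Pi^T\equiv\Pi\equiv\Pi^2,\quad\tr\Pi\equiv d,\quad\Pi V\equiv V,\quad\Theta_gv_a\equiv z_{ag}u_a,\quad E_g(I-\Pi)\equiv-P_g^*(I-\Pi).
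\]
The \textit{residual} of component $a$ is the $n\times m$ matrix $R_a=[E_1v_a\ \cdots\ E_mv_a]$. From $VV^T+BB^T\equiv\kappa I$ and the properties of $\Pi$,
\begin{equation}\label{eq:energy}
\sum_a\|R_a\|^2=\sum_g\|E_gV\|^2\sos\kappa\|E\|^2,\qquad\|E_g(I-\Pi)\|^2\sos\|E_g\|^2 .
\end{equation}

Fix a component and drop the index $a$ from $u,v,z,R$. For $i\in[n]$, set
\[
\alpha_i=h_i^Tu,\qquad\beta_i=x_i^Tu,\qquad\gamma_i=x_i^Tv,\qquad r_i=R^Th_i,\qquad N_i=\alpha_iR-ur_i^T .
\]
By \eqref{eq:dual}, $|\alpha|^2\sos\kappa$, $|\beta|^2\sos\kappa$ and $\sum_i|r_i|^2\sos\kappa\|R\|^2$.

\begin{Lemma}[Residual identity]\label{lem:identity}
Each $N_i$ is congruent to a polynomial with values in $\mathcal T_i$. Moreover,
\[
R\equiv uu^TR+\sum_{i=1}^n\beta_iN_i,\qquad\sum_{i=1}^n\|N_i\|^2\sos4\kappa\|R\|^2 .
\]
\end{Lemma}
\begin{proof}
We have $R\equiv uz^T-L$, where $L=\sum_j\gamma_jx_jy_j^T$ takes values in $\mathcal L$. Hence
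\begin{equation}\label{eq:rows}
r_i\equiv\alpha_iz-\gamma_iy_i,\qquad N_i\equiv\gamma_i\,uy_i^T-\alpha_iL .
\end{equation}
The fitted profile $z$ has cancelled from $N_i$, which proves the first claim. By \eqref{eq:dual}, $\sum_i\beta_ih_i=u$. So $\sum_i\beta_i\alpha_i=|u|^2\equiv1$ and $\sum_i\beta_ir_i=R^Tu$, which gives the identity. Finally,
\[
\sum_i\|N_i\|^2\sos2|\alpha|^2\|R\|^2+2\sum_i|r_i|^2\sos4\kappa\|R\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $\varepsilon=1/16$.

\textit{The noise term.} Let $F_j$ be the $n\times m$ matrix whose $g$-th column is $E_g(I-\Pi)e_j$. Splitting $E_g=E_gVU^T+E_g(I-\Pi)$ gives
\begin{equation}\label{eq:split}
\langle W,E\rangle=\sum_{a=1}^du_a^T\cW(R_a)+\sum_{j=1}^ne_j^T\cW(F_j).
\end{equation}
Each $F_j$ is congruent to a polynomial with values in $\mathcal L$. Let $(Z_s)$ be an orthonormal basis of $\mathcal L$. It has at most $d$ elements, and $|\cW(Z_s)|\le\mu$. By \eqref{eq:energy},
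\[
2\sum_je_j^T\cW(F_j)\equiv2\sum_{j,s}\langle F_j,Z_s\rangle\,e_j^T\cW(Z_s)\sos\varepsilon\|E\|^2+d\mu^2/\varepsilon .
\]
For one term of the first sum in \eqref{eq:split}, Lemma~\ref{lem:identity} gives
\[
u^T\cW(R)\equiv\sum_g(u^TW_gu)(u^TRe_g)+\sum_i\beta_i\,u^T\cW(N_i).
\]
Since $|R^Tu|^2\sos\|R\|^2$,
\[
2\sum_g(u^TW_gu)(u^TRe_g)\sos\frac\kappa\varepsilon f(u)+\frac\varepsilon\kappa\|R\|^2 .
\]
The remaining sum is congruent to zero if $\mu=0$. Otherwise take $t=4\kappa^2\mu^2/\varepsilon$. Since $|\cW(N_i)|^2\sos\mu^2\|N_i\|^2$,
\[
2\sum_i\beta_i\,u^T\cW(N_i)\sos t|\beta|^2+\frac{\mu^2}t\sum_i\|N_i\|^2\sos\frac{4\kappa^3\mu^2}\varepsilon+\frac\varepsilon\kappa\|R\|^2 .
\]
Summing over the components and using \eqref{eq:energy}, we obtain for every symmetric tuple $W$
\begin{equation}\label{eq:cross}
2\langle W,E\rangle\sos3\varepsilon\|E\|^2+\frac\kappa\varepsilon\sum_af(u_a)+\frac{5\kappa^3d\mu^2}\varepsilon .
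\end{equation}

\textit{The unobserved diagonal.} Let $H_g=E_g-E_g^\circ$. We have $E_g\equiv E_g\Pi+\Pi^*E_g(I-\Pi)$, $E_{g,ii}^2\sos4p^2$ and $\|\Pi\|^2\equiv\|\Pi^*\|^2=d$. Therefore
\begin{align*}
\|H_g\|^2=\langle H_g,E_g\rangle&\equiv\langle H_g\Pi,E_g\rangle+\langle\Pi^*H_g,E_g(I-\Pi)\rangle\\
&\sos\tfrac12\|E_g\|^2+\|H_g\Pi\|^2+\|\Pi^*H_g\|^2\sos\tfrac12\|E_g\|^2+8dp^2 .
\end{align*}
It follows that $\|E\|^2\sos2\|E^\circ\|^2+16dmp^2$.

\textit{Conclusion.} Evaluation at a solution representing $P^*$ is a feasible pseudo-expectation. Optimality of $\pE$ thus yields
\[
\pE\|E^\circ\|^2\le2\pE\langle W+(P-P^*)^\circ,E\rangle\le2\pE\langle W,E\rangle+\varepsilon\,\pE\|E\|^2+\|P-P^*\|^2/\varepsilon .
\]
Combine this with \eqref{eq:cross} and the bound on $\|E\|^2$. The coefficient of $\pE\|E\|^2$ on the right is $8\varepsilon=1/2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
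For one component, define $\Gamma=\sum_{i\not\sim j}\alpha_i^2\alpha_j^2$. The sum is over ordered pairs in $[n]^2$, and it includes the pairs $i=j>d$.

\textit{Bounding $f$ by $\Gamma$.} Give each group an independent uniform sign. Let $\epsilon_i$ be the sign of the group of $i$, with $\epsilon_i=0$ for $i>d$. Recall that $u=\sum_i\alpha_ix_i$, and set $u_\epsilon=\sum_i\epsilon_i\alpha_ix_i$. The matrix
\[
M=\E_\epsilon\,u_\epsilon u_\epsilon^T=\sum_{i\sim j}\alpha_i\alpha_jx_ix_j^T
\]
takes values in $\mathcal M$, and $\|M\|^2\sos\kappa^2|\alpha|^4\sos\kappa^4$. By symmetry of $W_g$,
\[
u^TW_gu=\langle W_g,M\rangle+\E_\epsilon\,(u-u_\epsilon)^TW_g(u+u_\epsilon).
\]
Now $|u\mp u_\epsilon|^2\sos\kappa\sum_i(1\mp\epsilon_i)^2\alpha_i^2$. The product $(1-\epsilon_i)^2(1+\epsilon_j)^2$ vanishes if $i\sim j$ and is always at most $16$. Hence
\begin{equation}\label{eq:fGamma}
f(u)\sos2\eta^2\|M\|^2+2\bar\nu^2\,\E_\epsilon|u-u_\epsilon|^2|u+u_\epsilon|^2\sos2\kappa^4\eta^2+32\kappa^2\bar\nu^2\,\Gamma .
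\end{equation}

\textit{Bounding $\Gamma$ by the residual.} By \eqref{eq:rows}, $\alpha_jr_i-\alpha_ir_j\equiv\alpha_i\gamma_jy_j-\alpha_j\gamma_iy_i$. If $i\le d$ and $j\not\sim i$, separation says that the quadratic form $|sy_i+ty_j|^2-\delta^2s^2$ in $(s,t)$ is nonnegative. Thus
\[
\delta^2\sum_{i\le d}\sum_{j\not\sim i}\gamma_i^2\alpha_j^2\sos\sum_{i,j}|\alpha_jr_i-\alpha_ir_j|^2\sos4\kappa^2\|R\|^2 .
\]
If $j\not\sim j'$, then every $i$ satisfies $i\not\sim j$ or $i\not\sim j'$. Consequently
\[
\Gamma\sum_{i\le d}\gamma_i^2\sos2|\alpha|^2\sum_{i\le d}\sum_{j\not\sim i}\gamma_i^2\alpha_j^2\sos8\kappa^3\delta^{-2}\|R\|^2 .
\]
Also $1\equiv(u^Tv)^2=(\alpha^T\gamma)^2\sos\kappa|\gamma|^2$, and $\Gamma\sos\kappa^2$. Since $\sum_{i>d}\gamma_i^2=|(I-\Pi^*)v|^2$, we get
\begin{equation}\label{eq:Gamma}
\Gamma\sos\kappa|\gamma|^2\Gamma\sos8\kappa^4\delta^{-2}\|R\|^2+\kappa^3|(I-\Pi^*)v|^2 .
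\end{equation}

\textit{Summing over components.} For every $w\in\R^n$,
\[
\sum_g|P_g^*w|^2\ge\kappa^{-1}\sum_{i\le d}|y_i|^2(x_i^Tw)^2\ge\kappa^{-2}\delta^2|\Pi^*w|^2 .
\]
Apply this to the columns of $I-\Pi$ to get $\|\Pi^*(I-\Pi)\|^2\sos\kappa^2\delta^{-2}\|E\|^2$. Both $\|\Pi^*(I-\Pi)\|^2$ and $\|(I-\Pi^*)\Pi\|^2$ are congruent to $d-\tr(\Pi\Pi^*)$. As $V\equiv\Pi V$,
\[
\|(I-\Pi^*)V\|^2\sos\kappa\|(I-\Pi^*)\Pi\|^2\sos\kappa^3\delta^{-2}\|E\|^2 .
\]
With \eqref{eq:energy} and \eqref{eq:Gamma}, this gives $\sum_a\Gamma_a\sos9\kappa^6\delta^{-2}\|E\|^2$. Substitute into \eqref{eq:fGamma} and apply $\pE$.
\end{proof}

\section{Noise Bounds}\label{app:noise}

We use three facts about random matrices.

(F1) Let $Y$ be a centered Gaussian matrix with at most $N\ge2$ rows and columns. Put $\sigma^2=\max(\|\E YY^T\|_{\rm op},\|\E Y^TY\|_{\rm op})$ and $v^2=\sup_{\|M\|=1}\E\langle M,Y\rangle^2$. Bandeira, Boedihardjo and van Handel (2023, Corollary 2.2) prove $\E\|Y\|_{\rm op}\le2\sigma+C\sqrt{v\sigma}\log^{3/4}N$. With Gaussian concentration this gives, for $q\ge1$,
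\[
\big(\E\|Y\|_{\rm op}^{2q}\big)^{1/q}\le C\big(\sigma^2+v^2(\log^3N+q)\big).
\]

(F2) For symmetric matrices $K_e$ and independent standard normals $\zeta_e$,
\[
\Big\|\E\Big(\sum_e\zeta_eK_e\Big)^{2j}\Big\|_{\rm op}\le(2j-1)!!\,\Big\|\sum_eK_e^2\Big\|_{\rm op}^j .
\]
This is the pairing estimate of Buchholz (2001). Wick's formula gives one term for each pairing. Store the index of each pair in its own tensor factor. The term is then a product of $2j$ operators, each of which is the block column $(K_e)_e$ or its transpose, tensored with an identity. Each has norm $\|\sum_eK_e^2\|_{\rm op}^{1/2}$.

(F3) For a fixed symmetric $H$ and independent symmetric $Y_g$, iterating Tropp (2012, Corollary 3.3) gives $\E\tr\exp(H+\sum_gY_g)\le\tr\exp(H+\sum_g\log\E e^{Y_g})$.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
\textit{Step 1: reduction to Gaussian noise.} Let $A'$ be an independent copy of $A$, and let $b=|A-A'|$ entrywise. Its upper-triangular entries are independent Bernoulli variables with means at most $2p$. Let $G_g$ be symmetric and hollow, with $G_{g,ij}=b_{g,ij}\zeta_{g,ij}$ for independent standard normals $\zeta_{g,ij}$, $i<j$. The entries of $A-A'$ are symmetrically distributed. So two applications of Jensen's inequality give, for any seminorm $\phi$,
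\[
\E\phi(W)^2\le\E\phi(A-A')^2\le\tfrac\pi2\,\E\phi(G)^2 .
\]
From now on the four seminorms are evaluated at $G$. We write $\E_\zeta$ for expectation given $b$.

If $S_1,\dots,S_N$ are sums of independent $[0,1]$-valued variables with $\E S_l\le t$, then $\E e^{S_l}\le e^{2t}$. Hence
\begin{equation}\label{eq:max}
\E\max_lS_l\le2t+\log N .
\end{equation}
Put $\Lambda=\max_{g,i}\sum_jb_{g,ij}$ and $S=\max_{i,j}\sum_gb_{g,ij}$. By \eqref{eq:max}, $\E\Lambda\le Cnp$ and $\E S\le C(mp+\log n)$. Note that $\E_\zeta G_g^2\preceq\Lambda I$, and that $\E_\zeta\langle G,M\rangle^2\le2\|M\|^2$ for every tuple $M$. The latter shows that $v^2\le2$ in each use of (F1) below.

\textit{Step 2: the subspace norms.} Let $(Z_s)$ be an orthonormal basis of $\mathcal T_i$. Let $Y^{(i)}$ have columns $\sum_gG_gZ_se_g$, so that $\mu=\max_i\|Y^{(i)}\|_{\rm op}$. We have $\E_\zeta Y^{(i)T}Y^{(i)}\preceq\Lambda I$. The weights $\omega_{lg}=\sum_s(Z_s)_{lg}^2$ lie in $[0,1]$ and sum to at most $2n$. For a unit vector $w$,
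\[
\E_\zeta|Y^{(i)T}w|^2=\sum_{g,\,j<l}b_{g,jl}\sum_s\big(w_j(Z_s)_{lg}+w_l(Z_s)_{jg}\big)^2\le2\max_j\sum_{g,l}b_{g,jl}\,\omega_{lg}.
\]
By \eqref{eq:max}, the maximum of the right side over $i$ has mean at most $Cnp$. Apply (F1) with $q=\lceil\log n\rceil$, and bound the maximum over $i$ by a sum of $2q$-th powers. This gives $\E\mu^2\le Cnp$.

Next let $(Z_s)$ be an orthonormal basis of $\mathcal M$, and let $Y_{gs}=\langle G_g,Z_s\rangle$. Then $\eta=\|Y\|_{\rm op}$ and $\E_\zeta Y^TY\preceq2SI$. The matrix $\E_\zeta YY^T$ is diagonal, with entries $\sum_{j<l}b_{g,jl}\sum_s((Z_s)_{jl}+(Z_s)_{lj})^2$. The coefficients of the $b_{g,jl}$ lie in $[0,2]$ and sum to at most $2n$. So \eqref{eq:max} and (F1) give $\E\eta^2\le C(n+m)p$.

\textit{Step 3: a bound linear in $m/k$.} Let $\xi\sim N(0,I_m)$ and $G(\xi)=\sum_g\xi_gG_g$. As polynomials in $u$,
\[
(2k-1)!!\,f(u)^k=\E_\xi\big(u^TG(\xi)u\big)^{2k}.
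\]
For symmetric $K$, the form $\|K\|_{\rm op}^2|u|^4-(u^TKu)^2$ is a product of two nonnegative quadratic forms. Hence it is a sum of squares, and so is the corresponding difference of $k$-th powers. For $t\ge0$, the polynomial
\[
f^k-kt^{k-1}f+(k-1)t^k=(f-t)^2\sum_{j=0}^{k-2}(j+1)t^jf^{k-2-j}
\]
is also a sum of squares. Taking $t=\pE f$ shows $(\pE f)^k\le\pE f^k$. Since $(2k-1)!!\ge(k/e)^k$, we conclude that
\[
\nu_k^2\le\frac ek\big(\E_\xi\|G(\xi)\|_{\rm op}^{2k}\big)^{1/k}.
\]
For fixed $\xi$, the matrix $G(\xi)/|\xi|$ has $\sigma^2\le\Lambda$. Moreover $\E|\xi|^{2k}\le(m+2k)^k$. By (F1), Jensen's inequality and $k\le\min(m,np)$,
\begin{equation}\label{eq:linear}
\E\nu_k^2\le C\,np\,m/k .
\end{equation}
Also $\bar\nu^2\le\sum_g\|G_g\|_{\rm op}^2$, so $\bar\nu$ satisfies \eqref{eq:linear} with $k=1$.

\textit{Step 4: a bound of order $\sqrt{m/k}$.} Let $r=2k$. For an $n\times n$ matrix $K$, let $K_{[t]}$ act as $K$ on the $t$-th factor of $(\R^n)^{\otimes r}$, and put $T(K)=r^{-1}\sum_tK_{[t]}$. Define
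\[
M_g=\frac1{r(r-1)}\sum_{s\ne t}(G_g)_{[s]}(G_g)_{[t]}=\frac r{r-1}\Big(T(G_g)^2-\frac1rT(G_g^2)\Big),
\]
and let $\Phi=\|\sum_g(M_g-\E_\zeta M_g)\|_{\rm op}$. Then $\langle u^{\otimes r},M_gu^{\otimes r}\rangle=(u^TG_gu)^2|u|^{2r-4}$. Furthermore,
\[
\E_\zeta\sum_g(w^TG_gw')^2=\sum_{i<j}\sum_gb_{g,ij}(w_iw_j'+w_jw_i')^2,
\]
and $2S|w|^2|w'|^2$ minus this polynomial is a sum of squares. Taking $w=w'=u$ shows that $\nu_k^2\le\Phi+2S$. When $r=2$ we have $(w^TG_gw')^2=\langle w\otimes w',M_g(w'\otimes w)\rangle$, so also $\bar\nu^2\le\Phi+2S$.

It remains to bound $\Phi$. Let $J_{ij}=\sum_t(e_ie_j^T)_{[t]}$, so that $T(G_g)=r^{-1}\sum_{i<j}G_{g,ij}(J_{ij}+J_{ji})$. Using $(J+J^T)^2\preceq2(J^TJ+JJ^T)$,
\begin{align*}
\sum_{i<j}b_{g,ij}(J_{ij}+J_{ji})^2&\preceq2\sum_{i,j}b_{g,ij}J_{ji}J_{ij}\\
&=2\sum_{i,j}b_{g,ij}J_{jj}+2\sum_{s\ne t}\sum_{i,j}b_{g,ij}(e_je_i^T)_{[s]}(e_ie_j^T)_{[t]}\preceq2(r\Lambda+r^2)I .
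\end{align*}
Here $\sum_jJ_{jj}=rI$, and for fixed $s\ne t$ the inner sum swaps two factors with weights in $\{0,1\}$, so it has norm at most one.

Let $\rho=4(\Lambda+r)/r$. By (F2) and $(2j-1)!!\le2^jj!$, the matrices $Y_g=T(G_g)^2$ satisfy $\|\E_\zeta Y_g^j\|_{\rm op}\le j!\rho^j$. The matrices $Y_g=T(G_g^2)/r$ satisfy the same bound. Indeed, the summands of $T(G_g^2)$ commute, so $T(G_g^2)^j\preceq T(G_g^{2j})$, and (F2) gives $\|\E_\zeta G_g^{2j}\|_{\rm op}\le(2j-1)!!\Lambda^j$.

For either family and $|\theta|\le1/(2\rho)$,
\[
\log\E_\zeta e^{\theta Y_g}\preceq\E_\zeta e^{\theta Y_g}-I\preceq\theta\,\E_\zeta Y_g+2\theta^2\rho^2I .
\]
Apply (F3) with both signs of $\theta$. This yields
\[
\E_\zeta\Big\|\sum_g(Y_g-\E_\zeta Y_g)\Big\|_{\rm op}\le\inf_{0<\theta\le1/(2\rho)}\Big\{\frac{\log(2n^r)}\theta+2m\theta\rho^2\Big\}\le C\rho\big(\sqrt{mr\log n}+r\log n\big).
\]
Averaging over $b$ and using $k\le np$, we obtain
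\begin{equation}\label{eq:sqrt}
\E\nu_k^2\le Cnp\big(\sqrt{m\log n/k}+\log n\big)+Cmp .
\end{equation}
The same bound holds for $\bar\nu$ with $k=1$. To finish, use \eqref{eq:linear} if $m/k\le\log n$, and \eqref{eq:sqrt} otherwise.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The classes increase with $d$, so we may assume $d\le n/2$. Put $d'=d-1$, $D_0=\min(D,m)$ and
\[
s=c_1\min\Big\{np\sqrt{m/D_0},\ \frac{mn^2p^2}{d\log^3(nm)}\Big\},
\]
where $c_1$ is a small absolute constant. Let $\mathcal R$ be the worst-case risk of $\hat P$. We show that $\mathcal R\ge cd's$.

\textit{The prior.} Let $x_1,\dots,x_{d'}$ be a uniformly random orthonormal frame in $\mathbf 1^\perp$, and let $\xi_{ag}$ be independent uniform signs. Define tuples
\[
H_a=\sqrt{s/m}\,\big(\xi_{ag}x_ax_a^T\big)_{g\in[m]},\qquad P=\big(\tfrac p2\mathbf 1\mathbf 1^T\big)_{g\in[m]}+\sum_aH_a,\qquad P_{-a}=P-H_a .
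\]
The $H_a$ are orthogonal and $\|H_a\|^2=s$. Let $\mathcal G$ be the event that $P$ and all the $P_{-a}$ have entries in $[p/4,3p/4]$. On $\mathcal G$ these tuples belong to $\cE(d,1,p)$.

With probability at least $3/4$, all squared coordinates of the $x_a$ are at most $C\log n/n$. Given such a frame, apply Hoeffding's inequality to the signs and take a union bound. With probability at least $3/4$, every entry in question is within $C\sqrt{sd/m}\,\log^{3/2}(nm)/n$ of $p/2$. Thus $\prob(\mathcal G)\ge1/2$ if $c_1$ is small.

Draw $A$ from $P$ on $\mathcal G$. Since $\sum_a\langle\hat P-P_{-a},H_a\rangle=d's+\langle\hat P-P,\sum_aH_a\rangle$,
\begin{equation}\label{eq:lower1}
\sum_a\E\big[\mathbf 1_{\mathcal G}\langle\hat P-P_{-a},H_a\rangle\big]\ge\prob(\mathcal G)\big(d's-\sqrt{\mathcal Rd's}\big).
\end{equation}

\textit{One component at a time.} Fix $a$, condition on all other directions and signs, and write $Q=P_{-a}$ and $H=H_a$. We may assume that $Q$ has entries in $[p/4,3p/4]$, since otherwise $\mathcal G$ fails. For $e=(g,i,j)$ with $i<j$, let $w_e=1/(Q_e(1-Q_e))\le16/p$. On $\mathcal G$, the likelihood ratio of $Q+H$ to $Q$ is $\prod_e(1+w_eH_e(A_e-Q_e))$. Its orthogonal projection in $L^2(\prob_Q)$ onto the polynomials of degree at most $D$ is
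\[
L_H=\sum_{|I|\le D}\ \prod_{e\in I}w_eH_e(A_e-Q_e).
\]
Because $\hat P$ has degree $D$, the conditional value of the $a$-th term of \eqref{eq:lower1} is
\[
\E_Q\big\langle\hat P-Q,\ \E_H[\mathbf 1_{\mathcal G}L_HH]\big\rangle\le\sqrt{\mathcal RJ},\qquad J=\E_Q\big\|\E_H[\mathbf 1_{\mathcal G}L_HH]\big\|^2 .
\]
This uses the risk bound at $Q$, which also lies in $\cE(d,1,p)$.

Let $H'$ be a conditionally independent copy of $H$, and let $\pi_j=\sum_{|I|=j}\prod_{e\in I}w_eH_eH_e'$. Then $\E_QL_HL_{H'}=\sum_{j=0}^D\pi_j$. Taking absolute values removes the indicators, so
\[
J\le\big(\E\langle H,H'\rangle^2\big)^{1/2}\sum_{j=0}^D\big(\E\pi_j^2\big)^{1/2}.
\]
Write $w^I$ and $H^I$ for products over $e\in I$. Then
\[
\E\pi_j^2=\sum_{|I|=|I'|=j}w^Iw^{I'}\big(\E H^IH^{I'}\big)^2\le\frac{(16/p)^{2j}}{j!^2}\,\E\langle H,H'\rangle^{2j}.
\]
The inequality holds because $\E\langle H,H'\rangle^{2j}$ is the sum of the squared moments of $H$ over all ordered $2j$-tuples of entries.

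Now $\langle H,H'\rangle=(s/m)\langle\xi,\xi'\rangle\langle x,x'\rangle^2$. Here $\xi,\xi'$ are uniform on $\{\pm1\}^m$, and $x,x'$ are uniform on the unit sphere of a subspace of dimension $n-d+1\ge n/2$. All four are independent. For $1\le j\le D$,
\[
\E\langle\xi,\xi'\rangle^{2j}\le(2mD_0)^j,\qquad\E\langle x,x'\rangle^{4j}\le(8j/n)^{2j}.
\]
Since $j!\ge(j/e)^j$, we obtain $(\E\pi_j^2)^{1/2}\le\big(Cs\sqrt{D_0/m}/(np)\big)^j\le2^{-j}$ for small $c_1$. Also $(\E\langle H,H'\rangle^2)^{1/2}\le Cs/n$. Hence $J\le Cs/n$.

\textit{Conclusion.} The left side of \eqref{eq:lower1} is at most $Cd'\sqrt{\mathcal Rs/n}\le C\sqrt{\mathcal Rd's}$. Therefore $d's\le C\sqrt{\mathcal Rd's}$, as required. Every function of the edge indicators is a polynomial, and randomization cannot reduce squared error. This gives the final assertion of the theorem.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}

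\begin{proof}[Proof of Corollary~\ref{cor:esrdpg}]
(i) The vectors $\Delta^{-1/2}X_i$ are i.i.d.\ with second moment $I$ and squared norm at most $t=cn/\log(nm)$. By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), the eigenvalues of $n^{-1}\Delta^{-1/2}X^TX\Delta^{-1/2}$ lie in $[1/2,3/2]$ except with probability $2de^{-c'n/t}$, where $c'$ is absolute. This is at most $C(nm)^{-2}$ for small $c$. Since $\Delta$ is diagonal, rescaling this matrix to have unit diagonal gives the Gram matrix of the normalized columns of $X$. Its eigenvalues therefore lie in $[1/3,3]$.

(ii) An inner product distribution has bounded support, so (i) applies for large $n$. On the event in (i), $y_{ag}=\mathbf C^{(g)}_{aa}|Xe_a|^2\ge c''n$, and the $d$-th eigenvalue of each $P_g$ is at least $c''n$. Here $c''>0$ depends only on $F$ and $c_0$. With a single group, the profiles are $c''n\sqrt m$-separated. Theorem~\ref{thm:separated} gives $\|\hat P^{[1]}-P\|^2\le Cd(n+m)$ w.h.p.

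By the definition of $\hat X_g$, $\|\hat X_g\hat X_g^T-P_g\|\le2\|\hat P_g^{[1]}-P_g\|$. Tu et al.\ (2016, Lemma 5.4) show that $n\times d$ matrices $Y,Z$ satisfy
\[
\min_{O^TO=I_d}\|YO-Z\|^2\le\frac{\|YY^T-ZZ^T\|^2}{2(\sqrt2-1)\,\sigma_d(Z)^2},
\]
where $\sigma_d$ denotes the $d$-th singular value. Apply this to each layer, sum, and divide by $nm$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Inequality \eqref{eq:cross} and Lemma~\ref{lem:local} use only the equality constraints and the symmetry of $W$. Optimality now gives $\pE\|E\|^2\le2\pE\langle W+P-P^*,E\rangle$ directly. So Lemma~\ref{lem:basic} holds without its last term.

The tuple $W^\circ$ is the tuple $G$ of Appendix~\ref{app:noise} with all off-diagonal entries of $b$ equal to one. It therefore obeys Lemma~\ref{lem:noise} with $p=1$. For the diagonal part $W-W^\circ$, each of $\eta,\nu_k,\bar\nu$ is at most the spectral norm of the $m\times n$ standard Gaussian matrix $(W_{g,ii})$. The square of that norm has mean at most $C(n+m)$. The matrices $Y^{(i)}$ that define $\mu$ have $\sigma^2\le2n$ and $v\le1$, so (F1) gives $\E\mu^2\le Cn$. By the triangle inequality, Lemma~\ref{lem:noise} holds for $W$. The proofs in Appendix~\ref{app:layout} now apply, with Gaussian concentration in place of Talagrand's inequality.
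\end{proof}

\end{document}
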